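# Frequency-constrained sizing to fixed relative accuracy in Õ(√n) steps of the method of moving asymptotes

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of moving asymptotes (MMA) can cycle on problems with an eigenfrequency constraint. Its standard safeguards cost additional analyses and give no bound on the total work. We consider weight minimization under frequency and compliance constraints, where stiffness and mass are affine in $n$ design variables with positive lower and finite upper bounds. We give a version of MMA with explicit asymptotes, no line search and one complete modal analysis per iteration. It meets the globally optimal weight and all constraints within a factor $1+\varepsilon$ after $O(\sqrt n\,\varepsilon^{-2})$ iterations, up to logarithmic factors. The bound does not depend on the conditioning of the structure, and multiple eigenvalues are allowed. The convergence theorem covers all convex functions that lie between two of their own MMA approximations. For this wider class we show that no method using function and first-order information can avoid the factor $\sqrt n$.

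## 1 Introduction

The cost of a structural optimization method is usually measured by the number of analyses it requires. We study this number for the sizing problem

$$\min_{x\in X} w^Tx\quad\text{s.t.}\quad M(x)\preceq K(x),\tag{1}$$

where

$$K(x)=K_0+\sum_{i=1}^n x_iK_i,\qquad M(x)=M_0+\sum_{i=1}^n x_iM_i,$$

$w>0$ and $X:=\{x\mid \underline x_i\le x_i\le\bar x_i,\ i=1\dots n\}$ with $\underline x>0$. All $K_i$ and $M_i$ are symmetric positive semidefinite matrices of order $d$, and $K(x)$ is positive definite on $X$. We put $R:=\max_i\bar x_i/\underline x_i$.

A lower bound $\omega$ on the fundamental frequency has this form, with $K$ the stiffness matrix and $M$ equal to $\omega^2$ times the mass matrix. So has a compliance bound $f^TK(x)^{-1}f\le c$, with $M=ff^T/c$. Any number of such constraints can be combined as diagonal blocks. In fact every linear matrix inequality on $X$ can be written in this way.

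Zillober (1993) showed that MMA (Svanberg 1987) cycles on a ten-bar truss with a frequency constraint. He stabilized the method by a line search and, under regularity assumptions, proved stationarity of the accumulation points for smooth problems. He also noted that users dislike the additional analyses, and he singled out the choice of the asymptotes for further study. His theorem gives no iteration bound, and it does not apply where the fundamental eigenvalue is not differentiable.

We show that for (1) the asymptotes can be fixed in advance so that a global iteration bound holds. By a *modal analysis* we mean the computation of all eigenpairs with $\lambda\neq0$ of $M(u)\phi=\lambda K(v)\phi$ for given positive vectors $u,v$. For a compliance block this is one static analysis. Arithmetic is assumed to be exact.

*Theorem 1.1.* Let (1) be feasible with optimal weight $w^*$, let $0<\varepsilon\le1$ and put $\Lambda:=\ln(2ndR/\varepsilon)$. The method of Sections 3 and 4 finds an $x\in X$ with

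$$M(x)\preceq(1+\varepsilon)K(x),\qquad w^Tx\le(1+\varepsilon)w^*$$

after $O(\sqrt n\,\varepsilon^{-2}\Lambda^4)$ modal analyses. The implied constant is absolute, and every subproblem is solved in closed form.

The proof rests on a property of the usual power sum of the eigenvalues. After a small change of the exponents of the design variables, this function is convex and lies between two explicit MMA approximations of itself. We call such functions *enclosed*.

Section 2 defines this class and discusses earlier work. Section 3 contains the algorithm and its convergence theorem. Section 4 treats the eigenvalue constraint and proves Theorem 1.1. The examples of Section 5 show that $\sqrt n$ is necessary for enclosed functions, and that a few modes per analysis are not enough for (1). We do not prove that $\sqrt n$ is necessary for (1) itself.

## 2 MMA approximations and enclosures

We use approximations in which both asymptotes may be present for each variable, as in Svanberg (2002).

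*Definition 2.1.* Let $F$ be differentiable at $x>0$, and let $P_i,Q_i\ge0$ satisfy $x_i\,\partial F/\partial x_i=P_i-Q_i$. With $\theta_i:=y_i/x_i-1$, the MMA approximation with asymptotes $L_i=(1-s)x_i$ and $U_i=(1+s)x_i$ is

$$\tilde F_s(y;x):=F(x)+\sum_i\left[P_i\frac{s\theta_i}{s-\theta_i}-Q_i\frac{s\theta_i}{s+\theta_i}\right].$$

It can be rewritten as

$$\tilde F_s(y;x)=F(x)+\sum_i(P_i-Q_i)\theta_i+\sum_i\theta_i^2\left[\frac{P_i}{s-\theta_i}+\frac{Q_i}{s+\theta_i}\right].\tag{2}$$

*Definition 2.2.* Let $0<s\le1$ and $S\ge2$. A differentiable convex function $F$, with coefficients $P(x),Q(x)$ as above, is *$(s,S)$-enclosed* on $X$ if for all $x,y\in X$

- $F(y)\le\tilde F_s(y;x)$ whenever $\|\theta\|_\infty\le s/2$, and
- $F(y)\ge\tilde F_S(y;x)$ whenever $\|\theta\|_\infty\le1/2$.

An *evaluation* at $x$ returns $F(x)$, $P(x)$ and $Q(x)$.

Thus near asymptotes overestimate $F$ and distant ones underestimate it. No bound is imposed on the size of $P$ and $Q$.

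To verify the definition we use the functions

$$\chi_r(t):=\frac{t^r-1}{r}=\int_1^t\tau^{r-1}d\tau\qquad(t>0,\ r\ne0).$$

**Remarks**

- For fixed $t$, $\chi_r(t)$ is nondecreasing in $r$.
- If $F$ is convex as a function of the variables $x_i^{r_i}$, its tangent inequality reads

$$F(y)-F(x)\ge\sum_ix_i\frac{\partial F}{\partial x_i}(x)\,\chi_{r_i}(y_i/x_i).\tag{3}$$

- If $F$ is concave in these variables, (3) is reversed.

*Lemma 2.3.* Let $p\ge4$, and let $F,P,Q$ be as in Definition 2.1 on the positive orthant. Suppose that for all $x,y>0$, with $t_i=y_i/x_i$ and $P,Q$ taken at $x$,

$$\sum_i\big[P_i\chi_{1+1/p}(t_i)-Q_i\chi_{1-1/p}(t_i)\big]\le F(y)-F(x)\le\sum_i\big[P_i\chi_{3p}(t_i)-Q_i\chi_{-3p}(t_i)\big].\tag{4}$$

Then $F$ is $(s,S)$-enclosed on every positive box, with $s=1/(3p)$ and $S=4p$.

*Proof.* The left side of (4) is at least $\sum_i(P_i-Q_i)(t_i-1)$, so $F$ is convex.

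Let $g_1,g_2$ have positive derivatives on an interval around $0$, with value $0$ and slope $1$ at $0$. If $g_1''/g_1'\le g_2''/g_2'$, two integrations give $g_1\le g_2$. For the functions $\chi_r(1+\theta)$, $s\theta/(s-\theta)$ and $s\theta/(s+\theta)$, this quotient equals

$$\frac{r-1}{1+\theta},\qquad\frac2{s-\theta},\qquad-\frac2{s+\theta},$$

respectively. The upper enclosure therefore follows from

$$(3p+1)(s+|\theta|)\le\tfrac32(1+s)\le2-s\le2(1+\theta)\qquad(|\theta|\le s/2).$$

The lower enclosure follows from $S-|\theta|\ge3p\ge2p(1+\theta)$ for $|\theta|\le1/2$. ∎

Overestimation has long been the basis of convergence proofs for these methods. Nguyen *et al.* (1987) obtained convergence of CONLIN from concavity, and Svanberg (2002) enforced overestimation by inner iterations. Svanberg (1994) showed that compliance is convex in the design variables and concave in their reciprocals, which is a prototype of (4). Stingl *et al.* (2009) applied convex separable approximations to frequency constraints. The convergence results in these papers are asymptotic.

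Problem (1) is a semidefinite program (Ohsaki *et al.* 1999), so several general complexity results apply.

- Interior point methods reach high accuracy in about $\sqrt d$ Newton steps, each with a generally dense system of order $n$ (Nesterov and Nemirovskii 1994).
- Cutting plane methods need about $n$ eigenvector computations (Vaidya 1996).
- Smoothing and multiplicative weight methods have cheap iterations (Nesterov 2007; Arora and Kale 2016; Nishioka *et al.* 2025). Their bounds depend polynomially on a width or Lipschitz constant, which for relative accuracy can grow like a power of $R$.

Bounds without polynomial dependence on the width are known for special cases. They are polylogarithmic for mixed packing and covering linear programs (Young 2001) and for packing semidefinite programs (Jain and Yao 2011; Allen-Zhu *et al.* 2016). The bound of Elbassioni *et al.* (2022) for covering semidefinite programs is about linear in $d$. Jambulapati *et al.* (2020) announced a polylogarithmic bound for mixed packing and covering semidefinite programs, but later reported an error in the analysis. For a truss with a single compliance constraint and no bounds, about $n^{1/3}$ analyses suffice at fixed accuracy (Ene and Vladu 2019).

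In (1) the design variables act on both sides of one matrix inequality, because added material brings mass as well as stiffness. To our knowledge, no first-order method for this problem was known whose iteration count is sublinear in $n$ and only polylogarithmic in $d$ and $R$.

## 3 Sequential convex programming without a line search

Throughout this section $F$ is $(s,S)$-enclosed on $X$ and $F^*:=\min_XF$. For $\mu>0$ we define

$$b(x):=-\sum_i\ln x_i,\qquad\Phi_\mu:=F+\mu b,$$

and we fix the constants

$$\rho:=\frac{s}{4S},\qquad\delta:=\frac{\rho}{10\sqrt n}.$$

The term $\mu b$ keeps members from becoming thin before it is known whether they are needed. We reduce $\mu$ as in short-step path following (Renegar 1988), with one MMA step in place of the Newton step.

Step 0: Let $x^0:=\bar x$, choose $\mu_0>0$ with $\mu_0\ge\max_iP_i(\bar x)$, and let $k:=0$.

Step 1: Compute $P=P(x^k)$ and $Q=Q(x^k)$.

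Step 2: Let $L_i:=(1-s)x_i^k$ and $U_i:=(1+s)x_i^k$. Form the MMA approximation of $\Phi_{\mu_k}$ with coefficients $P_i$ and $Q_i+\mu_k$.

Step 3: Let $x^{k+1}$ minimize this approximation over $\{y\in X\mid |y_i/x_i^k-1|\le s/2,\ i=1\dots n\}$.

Step 4: Let $\mu_{k+1}:=\mu_k/(1+\delta)$ and $k:=k+1$, and go to Step 1.

Explicitly, $x_i^{k+1}$ is the projection of

$$x_i^k\left(1+s\,\frac{\sqrt{Q_i+\mu_k}-\sqrt{P_i}}{\sqrt{Q_i+\mu_k}+\sqrt{P_i}}\right)$$

onto the interval allowed in Step 3.

For the analysis, let $z=z(\mu)$ be the minimizer of $\Phi_\mu$ on $X$, and put

$$D_\mu(x):=\frac{\Phi_\mu(x)-\Phi_\mu(z)}{\mu},\qquad\psi(\tau):=\tau-1-\ln\tau.$$

*Lemma 3.1.*

(a) $D_\mu(y)\ge\sum_i\psi(y_i/z_i)$ for all $y\in X$, and $F(z)\le F^*+n\mu$.

(b) If $x\in X$ and $D_\mu(x)\le1/16$, then $|z_i/x_i-1|\le1/2$ for all $i$, and $b(z)-b(x)\le\sqrt{3nD_\mu(x)}$.

*Proof.* Convexity of $F$ and optimality of $z$ give

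$$F(y)-F(z)\ge\nabla F(z)^T(y-z)\ge\mu\sum_i(y_i/z_i-1).$$

Both parts of (a) follow.

Since $\psi(2/3)$ and $\psi(2)$ exceed $1/16$, the assumption of (b) implies $2/3\le x_i/z_i\le2$. On this interval $\psi(\tau)\ge(\ln\tau)^2/3$. The Cauchy–Schwarz inequality now bounds $b(z)-b(x)=\sum_i\ln(x_i/z_i)$ as claimed. ∎

The next lemma shows that the MMA step contracts near $z$.

*Lemma 3.2.* If $D_{\mu_k}(x^k)\le1/16$, then $D_{\mu_k}(x^{k+1})\le(1-\rho)D_{\mu_k}(x^k)$.

*Proof.* Write $x=x^k$ and $\mu=\mu_k$, and let $\tilde\Phi$ be the approximation of Step 2. For $|\theta|\le s/2$ we have

$$\theta-\ln(1+\theta)\le\frac{\theta^2}{1+\theta}\le\frac{\theta^2}{s+\theta}.$$

Together with (2) and the upper enclosure, this shows that $\Phi_\mu\le\tilde\Phi$ on the feasible set of Step 3.

Now let

$$\theta_i:=z_i/x_i-1,\qquad g_i:=P_i-Q_i-\mu,\qquad E:=\sum_i(P_i+Q_i+\mu)\theta_i^2 .$$

By Lemma 3.1(b), $|\theta_i|\le1/2$. Hence $\theta_i-\ln(1+\theta_i)\ge\theta_i^2/3\ge\theta_i^2/(2S)$, and the lower enclosure yields

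$$\Phi_\mu(z)\ge\Phi_\mu(x)+g^T\theta+\frac{E}{2S}.$$

The point $y:=x+\rho(z-x)$ is feasible in Step 3 because $\rho\le s$. By (2) and $2\rho/s=1/(2S)$,

$$\tilde\Phi(y)\le\Phi_\mu(x)+\rho\,g^T\theta+\frac{2\rho^2}{s}E\le\Phi_\mu(x)+\rho\big[\Phi_\mu(z)-\Phi_\mu(x)\big].$$

The assertion follows from $\Phi_\mu(x^{k+1})\le\tilde\Phi(x^{k+1})\le\tilde\Phi(y)$. ∎

*Lemma 3.3.* If $x\in X$, $D_\mu(x)\le(1-\rho)/16$ and $\mu'=\mu/(1+\delta)$, then $D_{\mu'}(x)\le1/16$.

*Proof.* We have $\Phi_{\mu'}/\mu'=(1+\delta)\Phi_\mu/\mu-\delta b$. Let $y\in X$, $z=z(\mu)$ and $\tau_i:=y_i/z_i$. Lemma 3.1(a) gives

$$\begin{aligned}\frac{\Phi_{\mu'}(x)-\Phi_{\mu'}(y)}{\mu'}&=(1+\delta)\big[D_\mu(x)-D_\mu(y)\big]+\delta\big[b(y)-b(x)\big]\\&\le(1+\delta)D_\mu(x)+\delta\big[b(z)-b(x)\big]+\sum_i\big[\ln\tau_i-(1+\delta)(\tau_i-1)\big].\end{aligned}$$

Each term of the last sum is at most $\delta-\ln(1+\delta)\le\delta^2/2$. With Lemma 3.1(b) we obtain

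$$D_{\mu'}(x)\le\frac{1-\rho}{16}+\rho\left(\frac1{160}+\frac{\sqrt3}{40}+\frac1{200}\right)\le\frac1{16}.\qquad∎$$

We can now state the convergence theorem.

*Theorem 3.4.* If $F$ is $(s,S)$-enclosed on $X$, the iterates satisfy

$$F(x^k)-F^*\le2n\mu_0\left(1+\frac{s}{40S\sqrt n}\right)^{-k}\qquad\text{for all }k\ge0.$$

*Proof.* By the choice of $\mu_0$, all partial derivatives of $\Phi_{\mu_0}$ at $\bar x$ are nonpositive. Hence $D_{\mu_0}(x^0)=0$. Lemmas 3.2 and 3.3 give $D_{\mu_k}(x^k)\le1/16$ for all $k$ by induction. With $z=z(\mu_k)$, Lemma 3.1(b) yields

$$F(x^k)-F(z)=\mu_k\big[D_{\mu_k}(x^k)+b(z)-b(x^k)\big]\le\mu_k\left(\frac1{16}+\frac{\sqrt{3n}}4\right)\le n\mu_k .$$

Adding $F(z)-F^*\le n\mu_k$ completes the proof. ∎

## 4 Eigenvalue constraints and an artificial variable

For $u,v>0$ let $M(u)\phi_j=\lambda_jK(v)\phi_j$, $j=1\dots d$, where the $\phi_j$ are orthonormal with respect to $K(v)$. For an integer $p\ge4$ we define

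$$G(u,v):=\sum_j\lambda_j^p=\operatorname{tr}\big[K(v)^{-1}M(u)\big]^p .$$

Such sums are a familiar smoothing device (Torii and de Faria 2017). The function $G$ is rational, so it is smooth at multiple eigenvalues as well. Its scaled derivatives are weighted sums of modal kinetic and strain energies:

$$\hat P_i:=u_i\frac{\partial G}{\partial u_i}=p\sum_j\lambda_j^{p-1}u_i\,\phi_j^TM_i\phi_j,\qquad\hat Q_i:=-v_i\frac{\partial G}{\partial v_i}=p\sum_j\lambda_j^{p}\,v_i\,\phi_j^TK_i\phi_j .$$

Both lie in $[0,pG]$.

In general $G(x,x)$ is not convex, as the scalar example $(x/(1+x))^p$ shows. The next lemma shows that the defect is small.

*Lemma 4.1.* Let $\alpha,\beta\in\mathbb R^n$, and let $\gamma(t)$ be the value of $G$ at the point with components $u_i(1+t\alpha_i)$ and $v_i(1+t\beta_i)$. Then

$$-\frac1{p-1}\sum_i\hat Q_i\beta_i^2\le\gamma''(0)\le(2p-1)\sum_i\hat P_i\alpha_i^2+(2p+1)\sum_i\hat Q_i\beta_i^2 .$$

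*Proof.* All terms are continuous in $M_0$, so we may assume that every $\lambda_j$ is positive. Define the symmetric matrices $A,B$ by

$$A_{jk}:=\sum_i\alpha_iu_i\,\phi_j^TM_i\phi_k,\qquad B_{jk}:=\sum_i\beta_iv_i\,\phi_j^TK_i\phi_k .$$

For $\eta:=\sum_kB_{jk}\phi_k$ we have

$$\sum_kB_{jk}^2=\eta^TK(v)\eta=\sum_i\beta_iv_i\,\phi_j^TK_i\eta .$$

Applying the Cauchy–Schwarz inequality to the last sum gives the first of the estimates

$$\sum_kB_{jk}^2\le\sum_i\beta_i^2v_i\,\phi_j^TK_i\phi_j,\qquad\sum_k\frac{A_{jk}^2}{\lambda_k}\le\sum_i\alpha_i^2u_i\,\phi_j^TM_i\phi_j.\tag{5}$$

The second follows in the same way, with $M$ in place of $K$ and $\eta:=\sum_k(A_{jk}/\lambda_k)\phi_k$.

Take a circle enclosing all eigenvalues. For small $t$,

$$\gamma(t)=\frac1{2\pi\mathrm i}\oint\zeta^p\,\frac{\partial}{\partial\zeta}\ln\det\big[\zeta I-\operatorname{diag}(\lambda)+t(\zeta B-A)\big]\,d\zeta .$$

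The second $t$-derivative of the logarithm at $t=0$ is

$$-\sum_{j,k}\frac{(A_{jk}-\zeta B_{jk})^2}{(\zeta-\lambda_j)(\zeta-\lambda_k)}.$$

Put $h_{jk}(\lambda):=p\lambda^{p-1}(A_{jk}-\lambda B_{jk})^2$. Integration by parts and the residue theorem give

$$\gamma''(0)=\sum_{j,k}\frac1{2\pi\mathrm i}\oint\frac{h_{jk}(\zeta)\,d\zeta}{(\zeta-\lambda_j)(\zeta-\lambda_k)}=\sum_{j,k}\int_0^1h_{jk}'\big(\tau\lambda_j+(1-\tau)\lambda_k\big)\,d\tau.\tag{6}$$

This formula also holds when eigenvalues coincide. Differentiation yields

$$h_{jk}'(\lambda)=p\lambda^{p-2}\big[(p-1)A_{jk}^2-2p\lambda A_{jk}B_{jk}+(p+1)\lambda^2B_{jk}^2\big].$$

We minimize over $A_{jk}$ for a lower bound and use $2|\lambda A_{jk}B_{jk}|\le A_{jk}^2+\lambda^2B_{jk}^2$ for an upper bound:

$$-\frac p{p-1}\lambda^pB_{jk}^2\le h_{jk}'(\lambda)\le p(2p-1)\lambda^{p-2}A_{jk}^2+p(2p+1)\lambda^pB_{jk}^2.\tag{7}$$

By convexity, the mean of $\lambda^p$ between $\lambda_j$ and $\lambda_k$ is at most $(\lambda_j^p+\lambda_k^p)/2$. The mean of $\lambda^{p-2}$ is at most

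$$\tfrac12\big(\lambda_j^{p-2}+\lambda_k^{p-2}\big)\le\tfrac12\big(\lambda_j^{p-1}/\lambda_k+\lambda_k^{p-1}/\lambda_j\big),$$

where the last step is the rearrangement inequality. Insert (7) and these bounds into (6), and use the symmetry in $j,k$. This gives

$$-\frac{p}{p-1}\sum_{j,k}\lambda_j^pB_{jk}^2\le\gamma''(0)\le p(2p-1)\sum_{j,k}\lambda_j^{p-1}\frac{A_{jk}^2}{\lambda_k}+p(2p+1)\sum_{j,k}\lambda_j^pB_{jk}^2 .$$

The assertion now follows from (5). ∎

Below, powers of vectors are taken componentwise.

*Theorem 4.2.* Let $p\ge4$ be an integer and $a:=2/p$.

(a) $G$ is convex in the variables $(u,v^{p/(p-1)})$ and concave in the variables $(u^{2p},v^{-2p})$.

(b) The function $x\mapsto G(x^{1+a},x^{1-a})$ satisfies (4) with $P=(1+a)\hat P$ and $Q=(1-a)\hat Q$. In particular, it is convex and $(1/(3p),4p)$-enclosed.

*Proof.* Consider a curve along which $u^r$ and $v^{r'}$ are affine. With $\alpha_i=\dot u_i/u_i$ and $\beta_i=\dot v_i/v_i$ we have $\ddot u_i=(1-r)u_i\alpha_i^2$ and $\ddot v_i=(1-r')v_i\beta_i^2$. The second derivative of $G$ along the curve is therefore

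$$\gamma''(0)-(r-1)\sum_i\hat P_i\alpha_i^2+(r'-1)\sum_i\hat Q_i\beta_i^2 .$$

By Lemma 4.1, this is nonnegative for $(r,r')=(1,p/(p-1))$ and nonpositive for $(r,r')=(2p,-2p)$. This proves (a).

Now apply (3) and its reverse to $G$, and use $\chi_r(t^c)=c\,\chi_{rc}(t)$. We obtain bounds of the form (4). The exponents in the lower bound are $1+2/p$ and $1-1/(p-1)$. Those in the upper bound are $2p+4$ and $-(2p-4)$. Monotonicity of $\chi_r$ in $r$ gives (4), and Lemma 2.3 gives the enclosure. ∎

*Remark.* For constant $K$, the concavity in (a) is a case of a theorem of Epstein (1973). In (b), mass grows slightly faster than linearly and stiffness slightly slower. This removes the negative curvature and leaves enough positive curvature for the lower enclosure.

It remains to start the method. At $\bar x$ the power sum may be very large. Artificial variables are the customary remedy for infeasible iterates (Svanberg 1987; Zillober 1993), and here a single one is enough.

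We scale the variables so that $\underline x=\mathbf 1$, and hence $1\le x_i\le R$. For $0<\varepsilon\le1$ let

$$C:=dR^4,\qquad p:=\lceil3\varepsilon^{-1}\ln(4C)\rceil,\qquad a:=2/p,\qquad\bar\xi:=(6R^3/\varepsilon)^2 .$$

Note that $p\ge5$.

*Definition 4.3.* We add a variable $x_{n+1}=\xi\in[1,\bar\xi]$ with $K_{n+1}:=(\varepsilon/6)K(\mathbf 1)$ and $M_{n+1}:=0$. The *auxiliary function* of $\hat x=(x,\xi)$ is

$$F(\hat x):=G(\hat x^{1+a},\hat x^{1-a})+C\xi^2,$$

where $G$ is formed for the enlarged structure.

The enlarged stiffness matrix has the form $K(v)+\kappa K(\mathbf 1)=(1+\kappa)K\big((v+\kappa\mathbf 1)/(1+\kappa)\big)$. An evaluation of $F$ thus costs one modal analysis of the original structure.

*Theorem 4.4.* Suppose that $M(x^*)\preceq K(x^*)$ for some $x^*\in X$. Apply the algorithm of Section 3 to the auxiliary function, with $s=1/(3p)$, $S=4p$ and $\mu_0=2pC\bar\xi^{\,2}$. After

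$$k\ge500\,p^2\sqrt{n+1}\,\ln\big(2(n+1)p\,\bar\xi^{\,2}\big)$$

iterations, the design $x=x^k$ satisfies $M(x)\preceq(1+\varepsilon)K(x)$.

*Proof.* When $\xi$ is multiplied by $t$, the term $C\xi^2$ changes by $2C\xi^2\chi_2(t)$. By Theorem 4.2, $F$ therefore satisfies (4) with $P_{n+1}=2C\xi^2$, and it is $(s,S)$-enclosed.

At the starting point the stiffness matrix dominates $R^3K(\mathbf 1)$, because $a\le1/2$. The mass matrix is dominated by

$$R^2M(\mathbf 1)\preceq R^2M(x^*)\preceq R^2K(x^*)\preceq R^3K(\mathbf 1).$$

So $G\le d$ there, and $P_i\le2pd$ for $i\le n$. Hence $\mu_0$ is admissible in Step 0.

At $(x^*,1)$ we have

$$M\big((x^*)^{1+a}\big)\preceq R^aM(x^*)\preceq R^aK(x^*)\preceq R^{2a}K\big((x^*)^{1-a}\big).$$

Thus $G\le dR^{2ap}=C$ at this point, and $F^*\le2C$.

Here $\delta=1/(480p^2\sqrt{n+1})$, so the stated number of iterations ensures $(n+1)\mu_k\le C$. Theorem 3.4 gives $F\le4C$ at the $k$-th iterate. Consequently $\xi\le2$, and all eigenvalues are at most $(4C)^{1/p}\le e^{\varepsilon/3}$. It follows that

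$$M(x)\preceq M(x^{1+a})\preceq e^{\varepsilon/3}\Big[K(x^{1-a})+\frac\varepsilon3K(\mathbf 1)\Big]\preceq e^{2\varepsilon/3}K(x)\preceq(1+\varepsilon)K(x).\qquad∎$$

*Proof of Theorem 1.1.* Put $\varepsilon':=\varepsilon/3$ and

$$W_j:=(1+\varepsilon')^j\,w^T\underline x,\qquad j=0\dots J,\qquad J:=\lceil\ln R/\ln(1+\varepsilon')\rceil .$$

For a given $j$, append $w^Tx\le W_j$ to the matrix inequality as a block of order one. Run the method of Theorem 4.4 with accuracy $\varepsilon'$ for the number of iterations stated there, which is $O(\sqrt n\,\varepsilon^{-2}\Lambda^3)$. Call $j$ *successful* if the result satisfies the enlarged inequality within the factor $1+\varepsilon'$. One more analysis decides this.

By Theorem 4.4, every $j$ with $W_j\ge w^*$ is successful, and in particular $J$ is. Bisection needs $O(\Lambda)$ runs to find a successful $j$ such that $j=0$ or $j-1$ is unsuccessful. In both cases $W_j\le(1+\varepsilon')w^*$. The corresponding design has weight at most $(1+\varepsilon')^2w^*\le(1+\varepsilon)w^*$. ∎

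*Remark.* For a truss with one frequency constraint, an iteration costs $O(d^3+n)$ operations with classical linear algebra. For a full ground structure $n$ is of order $d^2$, and the total at fixed accuracy is of order $d^4$ up to logarithms. An interior point method with dense Newton systems has a bound of order $d^{6.5}$, although it delivers high accuracy.

## 5 Examples

### 5.1 A hidden chain

One might expect the number of evaluations for an enclosed function to be governed by $S/s$ alone, in the way that a condition number governs gradient descent. This is false.

*Theorem 5.1.* Let $n\ge16$, $p=\lceil\log_2n\rceil$, $\ell=\lfloor\sqrt n\rfloor$ and $X=[1,\ell]^n$. There is a finite family of positive $(1/(3p),4p)$-enclosed functions with the following properties.

(a) Let a method, possibly randomized, make at most $T\le\sqrt n/216-2$ evaluations at arbitrary positive points and return $x\in X$. Then for some member of the family, $F(x)\ge nF^*$ with probability at least $1/2$.

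(b) For every member, the algorithm of Section 3 reaches $F\le2F^*$ with $O(\sqrt n\,\ln^4n)$ evaluations.

*Proof.* Let $\pi(1),\dots,\pi(\ell)$ be a sequence in $\{1,\dots,n\}$. With $y_i:=x_i^{1-1/p}$ and $m:=\frac1n\sum_iy_i$, define $F:=V+H$ by

$$V(x):=\Big(\frac1n\sum_ix_i^{1+1/p}\Big)^{p(p-1)/(p+1)},\qquad H(x):=\min_{q\ge0}\left[\frac{q^{p+1}}{m^p}+\sum_{t=1}^{\ell}\frac{(\ell-tq)_+^{p+1}}{y_{\pi(t)}^{\,p}}\right].$$

The minimizer $q$ is unique, so $H$ is differentiable and its derivatives are those of the bracket at fixed $q$. We set $P_i:=x_i\,\partial V/\partial x_i\ge0$ and $Q_i:=-x_i\,\partial H/\partial x_i\ge0$.

*Enclosure.* The function $V$ is convex in $x^{1+1/p}$. As a function of $x^{p-1}$ it is a power mean of order at most one, and hence concave.

The bracket is jointly convex in $(q,y)$, so $H$ is convex in $x^{1-1/p}$. For fixed $q$ the bracket is concave in $y^{-p}=x^{-(p-1)}$, because $m^{-p}$ is the power mean of order $-1/p$ of these variables. Hence $H$ is concave in them too. Now (3) and its reverse give (4), and Lemma 2.3 applies.

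*Optimal value.* Take $x_i=\ell$ if $i$ occurs in $\pi$, and $x_i=1$ otherwise. The mean in $V$ is at most $1+\ell^{2+1/p}/n\le3$. The choice $q=0$ gives $H\le\ell^3\le3^p$. Thus

$$1\le F^*\le2\cdot3^p.$$

We may take $\mu_0=p\ell^p$, so (b) follows from Theorem 3.4.

*Information in one evaluation.* The minimizer $q$ is positive and satisfies

$$\Big(\frac qm\Big)^p=\sum_{t=1}^\ell t\,\Big(\frac{(\ell-tq)_+}{y_{\pi(t)}}\Big)^p .$$

Call a position $t$ *soft* at $x$ if $y_{\pi(t)}\le2m$. If $t\le\ell$ is soft, this equation implies $\ell-tq\le2q$, that is,

$$q\ge\frac{\ell}{t+2}.\tag{8}$$

All terms with index at least $t+2$ then vanish together with their first derivatives. So $q$ also minimizes the bracket with these terms omitted. Hence $F(x)$, $P(x)$ and $Q(x)$ are determined by $x$ and $\pi(1),\dots,\pi(t+1)$.

The power mean inequality gives $V\ge m^p$. If some soft position satisfies $t+2\le\ell/36$, then $q\ge36$ by (8), and

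$$F(x)\ge m^p+36^p/m^p\ge2\cdot6^p\ge2^pF^*\ge nF^*.\tag{9}$$

*Random choice.* Let $\pi(1),\pi(2),\dots$ be independent and uniform, where only the first $\ell$ enter $F$. Fix the random choices of the method. We may assume that it makes exactly $T$ evaluations, and we count its output as evaluation $T+1$.

Let $\tau_0:=0$. Let $t_k$ be the first position after $\tau_{k-1}$ that is soft at the $k$-th point, and let $\tau_k:=t_k+1$. By induction, the $\tau_k$ are stopping times, and the $k$-th point depends only on $\pi(1),\dots,\pi(\tau_{k-1})$. Given these values, the later positions are soft independently, each with probability at least $1/2$. Therefore $\mathbb E(\tau_k-\tau_{k-1})\le3$, and

$$\mathbb E\,(t_{T+1}+2)\le3T+4\le\ell/72 .$$

By Markov's inequality, (9) holds for the output with probability at least $1/2$. Averaging over the random choices of the method shows that some fixed $\pi$ has property (a). ∎

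### 5.2 Independent oscillators

In practice only the lowest modes are usually passed to the optimizer. With so little information, Theorem 1.1 would fail.

*Proposition 5.2.* Suppose that a deterministic method learns the structure only through analyses that return $r$ lowest modes, with ties broken arbitrarily. To reach the conclusion of Theorem 1.1 with $\varepsilon=0.1$ on all instances with $d=n$ and $R=2$, it needs more than $n/(2r)$ analyses.

*Proof.* Let $K(x)=\operatorname{diag}(x)$, $M=\operatorname{diag}(m)$ with unknown $m_i\in\{1,2\}$, $w=\mathbf 1$ and $X=[1,2]^n$. At each analysis, assign the mass $2$ to the $r$ softest oscillators whose mass is still open. Whatever the remaining masses are, $r$ lowest modes can then be chosen among the assigned oscillators.

After at most $n/(2r)$ analyses, at least half of the masses are still open. If the returned design has some $x_i<2/1.1$, set all open masses to $2$. The constraint is then violated by more than the allowed factor. Otherwise set them to $1$. Then $w^*\le1.5n$, while $w^Tx\ge2n/1.1>1.1\,w^*$. ∎

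## 6 Conclusion

For sizing problems with affine stiffness and mass, positive bounds, and frequency and compliance constraints, MMA needs neither a line search nor inner iterations. Asymptotes at a fixed relative distance, applied to a slightly modified power sum with a slowly vanishing logarithmic term, give a globally near-optimal and nearly feasible design. At fixed accuracy the number of modal analyses is of order $\sqrt n$ up to logarithms. For enclosed functions in general, this order cannot be improved.

Our constants are those of a worst-case proof, and we have made no numerical tests. Each iteration uses the complete nonzero spectrum. Stress constraints and general displacement constraints are nonconvex and are not covered. It also remains open whether the special structure of (1) permits an exponent below $1/2$, as it does for a single load case.
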